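# Natural Localization of the Adversarial Loss without Separated Charts

Claude

*Autonomous unpublished manuscript*

## Abstract

Pan, Zhang and Ding (2018) explain adversarial image-to-image translation through a localization theorem. If the target consists of well separated charts and the generator maps charts into charts, the Wasserstein loss splits into one problem per chart. We remove both hypotheses for the quadratic cost. Take any target on $\mathbb R^d$ whose log-density has bounded Hessian, and any generator. Then the loss equals the average of its local versions on Gaussian charts plus the cost of correcting the chart weights, up to a relative error whose integral over all small logarithmic scales is at most $150$. Hence one localized objective approximates the loss within a factor $1\pm\varepsilon$ for all generators at once, in every dimension. We show that this fails for disjoint charts and, in high dimension, for the linear cost. In the original setting we determine the exact localization constant for every power cost.

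## 1. Introduction

Adversarial learning (Goodfellow et al., 2014) trains a generator $G$ so that the image $\alpha=G_\#\mu$ of a source distribution $\mu$ resembles a target distribution $\nu$. Isola et al. (2017) applied it to image-to-image translation, adding an identity loss on paired images. With the Wasserstein loss of Arjovsky et al. (2017), the model is

$$\min_G\ \mathcal L_{\rm adv}(G)+\lambda\mathcal L_{L_1}(G),\qquad \mathcal L_{\rm adv}(G)=W_q^q(G_\#\mu,\nu). \tag{1}$$

Pan, Zhang and Ding (2018) studied (1) for $q=1$. Their main result, the *natural localization of adversarial loss* (their Theorem 3.1), reduces $\mathcal L_{\rm adv}$ to independent problems on pairs of charts. It rests on two hypotheses.

- *Separation.* The target charts are disjoint, and each point is at least as close to every point of its own chart as to any point of another.
- *Pairing.* The generator maps each source chart into one target chart, according to a permutation.

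Separation excludes overlapping classes, such as the Gaussian mixtures in their Section 5. Pairing can fail during training. We ask whether the loss localizes without either.

The closest results we know without separation are one-sided. Tolsa (2012, Theorem 1.1) showed that multiplying two measures by a suitable bump function increases $W_2$ by at most a constant factor, if one of them has a density bounded above and below. Peyre (2018, Theorem 10) obtained an explicit factor, of order $\sqrt d$ times parameters of the density and the bump. The same question appears as stability of a posterior with respect to its prior (Sprungk, 2020), where Nelsen and Yang (2025) listed $W_2$ estimates as open. Other work compares transport with a coarsened problem, with additive error (Gerber and Maggioni, 2017) or for fixed discrete measures as the scale vanishes (Ding and Niles-Weed, 2022). None of these decomposes the loss with small relative error uniformly over generators.

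Section 2 extends the chart formalism to overlapping charts. Section 3 states the localization theorems, and Section 4 examines their hypotheses. Complete proofs are in Appendix A. Our contributions are the following.

1. A decomposition of the quadratic loss, without separation or pairing, whose error is summable over scales and independent of the dimension (Theorem 3.2, the main result).
2. The resulting $(1\pm\varepsilon)$ equivalence of global and localized training over any class of generators (Corollary 3.1).
3. A necessary and sufficient condition for exact localization on disjoint charts (Theorem 3.1).
4. Proofs that the main result fails for disjoint charts and for $q=1$, and a constant-factor version on curved manifolds (Propositions 4.1–4.3).

## 2. Preliminaries

### 2.1 Atlases on a Set of Images

Target images lie in a Polish metric space $(\mathcal N,d_{\mathcal N})$. We fix $q\ge1$ and assume that $\alpha$ and $\nu$ have finite $q$-th moments.

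**Definition 2.1.** An *atlas* is a jointly measurable family of functions $\chi_z:\mathcal N\to[0,\infty)$, indexed by a Polish space with a $\sigma$-finite measure $dz$, such that $\int\chi_z(x)\,dz=1$ for all $x$ and $0<\int\chi_z\,d\nu<\infty$ for all $z$.

A Borel partition $V_1,\dots,V_K$ into sets of positive measure gives the *disjoint atlas* $\chi_i=\mathbf 1_{V_i}$. On $\mathbb R^d$, the *Gaussian atlas of scale $t$* is $\chi_z(x)=\gamma_t(z-x)$, where $\gamma_t$ is the density of $N(0,tI)$.

### 2.2 Induced Probability Measures on Charts

An atlas splits a probability measure $\alpha$ into chart weights and local measures,

$$w_\alpha(dz)=\Big(\int\chi_z\,d\alpha\Big)dz,\qquad \alpha_z=\frac{\chi_z\,\alpha}{\int\chi_z\,d\alpha}.$$

Thus $\alpha=\int\alpha_z\,w_\alpha(dz)$. If $\alpha=G_\#\mu$, then $\alpha_z$ is generated from the source chart $\chi_z\circ G$. In this sense every generator pairs source charts with target charts.

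### 2.3 A Localized Formulation of the Loss

**Definition 2.2.** The *local loss* and the *weight loss* are

$$\mathcal L_{\rm loc}=\int W_q^q(\alpha_z,\nu_z)\,w_\alpha(dz),\qquad 
\mathcal L_{\rm wt}=\inf_{\pi\in\Pi(w_\alpha,w_\nu)}\int W_q^q(\nu_z,\nu_{z'})\,d\pi(z,z'),$$

where $\Pi$ denotes the set of couplings. We call $\alpha$ *balanced* if $w_\alpha=w_\nu$.

The weight loss is a transport cost between mixture components, as in Delon and Desolneux (2020). It depends on the generator only through the chart weights, and it vanishes when $\alpha$ is balanced.

Pan et al. use disjoint charts $U_i$ and $V_i$ of weight $1/K$, and the families $F_p=\{G:G(U_i)\subset V_{p(i)}\ \forall i\}$ indexed by permutations $p$. Every $G\in F_p$ gives a balanced $\alpha$, and $\mathcal L_{\rm loc}$ is then the average loss on paired charts. They write the local problems with product couplings and a modified distance. We keep optimal couplings and the original distance.

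## 3. Natural Localization of Adversarial Loss

### 3.1 The Exact Constant for Disjoint Charts

**Definition 3.1.** The *cycle constant* $\kappa$ of a partition is the least number in $[1,\infty]$ such that

$$\sum_{j=1}^k d_{\mathcal N}(x_j,y_j)^q\le\kappa\sum_{j=1}^k d_{\mathcal N}(x_j,y_{j+1})^q \tag{2}$$

for all distinct indices $i_1,\dots,i_k$ and all $x_j,y_j\in V_{i_j}$. Here $y_{k+1}=y_1$.

**Theorem 3.1.** *For a disjoint atlas and every balanced $\alpha$,*

$$\mathcal L_{\rm adv}\le\mathcal L_{\rm loc}\le\kappa\,\mathcal L_{\rm adv}.$$

*No smaller constant works for all balanced pairs $(\alpha,\nu)$, even with all weights equal to $1/K$. So the loss always localizes exactly if and only if $\kappa=1$.*

*Proof.* See Appendix A.1. The argument is a blockwise form of cyclical monotonicity (Villani, 2009, Chapter 5). ∎

Separation gives (2) with $\kappa=1$ term by term. This recovers the localization of Pan et al. for every $q$ and for arbitrary weights. Separation is not necessary: a partition of the line into intervals has $\kappa=1$, because the monotone matching is optimal.

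### 3.2 Localization for All Generators

We now take $q=2$ and work in the pixel space $\mathbb R^d$.

**Assumption 3.1.** The target is $\nu=e^{-\Phi}dx$, where $\Phi\in C^2$ and $\|\nabla^2\Phi\|_{\rm op}\le\Lambda$ for some $\Lambda>0$.

Convexity is not required. The assumption holds for the law of $Y=Y_0+N(0,\Sigma)$ whenever $Y_0$ is bounded and $\Sigma$ is positive definite, since

$$\nabla^2\Phi(y)=\Sigma^{-1}-\Sigma^{-1}\operatorname{Cov}(Y_0\mid Y=y)\,\Sigma^{-1}.$$

It therefore covers the Gaussian mixtures of Pan et al., with any overlap. It also covers any distribution on a compact image manifold after arbitrarily small Gaussian pixel noise is added.

Write $\mathcal L_{\rm loc}(t)$ and $\mathcal L_{\rm wt}(t)$ for the losses of the Gaussian atlas of scale $t$.

**Theorem 3.2 (Natural localization without separation).** *Under Assumption 3.1, for every dimension $d$ and every $\alpha$ with finite second moment,*

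$$\int_0^{1/(2\Lambda)}\big|\mathcal L_{\rm loc}(t)+\mathcal L_{\rm wt}(t)-\mathcal L_{\rm adv}\big|\,\frac{dt}{t}\ \le\ 150\,\mathcal L_{\rm adv}. \tag{3}$$

*Sketch of Proof.* Let $(X,Y)$ be an optimal coupling of $\alpha$ and $\nu$, and let $v=X-Y$. Split $v$ into its conditional mean given noisy observations at scale $t$ and an orthogonal remainder. The weight loss is controlled by the energy of the conditional mean. A coupling built from stochastic localization controls the local loss by the energy of the remainder.

The main errors in these bounds are increments of one bounded monotone function of the scale, so they are summable. In the other direction we glue the local couplings together. The cross term is then essentially the derivative of a second monotone function. The full proof is in Appendices A.2–A.5. ∎

Averaging (3) gives an equivalence of optimization problems, which is the form of the original theorem.

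**Corollary 3.1.** *Let $0<\varepsilon<1$, $J=150/\varepsilon$ and $0<t_0\le1/(2\Lambda)$. Put*

$$\overline{\mathcal L}=\frac1J\int_{e^{-J}t_0}^{t_0}\big(\mathcal L_{\rm loc}(t)+\mathcal L_{\rm wt}(t)\big)\frac{dt}t .$$

*Then every generator satisfies*

$$(1-\varepsilon)\,\mathcal L_{\rm adv}(G)\le\overline{\mathcal L}(G)\le(1+\varepsilon)\,\mathcal L_{\rm adv}(G).$$

*Over any class of generators and for any $\lambda\ge0$, a minimizer of $\overline{\mathcal L}+\lambda\mathcal L_{L_1}$ solves (1) within the factor $(1+\varepsilon)/(1-\varepsilon)$, and conversely.*

*Proof.* By (3), $|\overline{\mathcal L}-\mathcal L_{\rm adv}|\le150\,\mathcal L_{\rm adv}/J$. Adding a nonnegative term to both objectives preserves the two inequalities. ∎

### 3.3 Discussions & Interpretations

#### 3.3.1 Two illustrative examples

Let $\nu=N(0,I)$, so that $\Lambda=1$. For the shift $\alpha=N(a,I)$, the local measures have equal covariances and means $(z+ta)/(1+t)$ and $z/(1+t)$. Hence

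$$\mathcal L_{\rm adv}=|a|^2,\qquad \mathcal L_{\rm loc}(t)=\frac{t^2|a|^2}{(1+t)^2},\qquad \mathcal L_{\rm wt}(t)=\frac{|a|^2}{(1+t)^2}.$$

The left side of (3) equals $\frac23\mathcal L_{\rm adv}$. So (3) is sharp up to the value of the constant, and the error $O(1/J)$ in Corollary 3.1 has the right order.

Now take $\alpha=(1+\sin kx_1)\,\nu$ with $k\ge1$. Testing against $k^{-1}\sin kx_1$ gives $\mathcal L_{\rm adv}\ge c/k^2$. The density of $w_\alpha$ with respect to $w_\nu$ differs from $1$ by at most $e^{-k^2t/(2+2t)}$. By Talagrand's inequality, $\mathcal L_{\rm wt}(t)\le2e^{-k^2t/(1+t)}$. On any fixed range of scales, the local terms therefore carry almost all of $\overline{\mathcal L}$ once $k$ is large. In particular, Corollary 3.1 cannot be obtained by shrinking the charts until the local terms disappear.

#### 3.3.2 Interpretations

Pan et al. attribute the sharpness of adversarially generated images to the local nature of the loss. Theorem 3.2 shows that the quadratic loss has this nature throughout training, whether or not the generator lies in some $F_p$. All terms in (3) depend on $G$ only through $G_\#\mu$. Localization therefore does not select a pairing of images, and that task remains with the identity loss.

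The measures $\alpha_z$ and $\nu_z$ are also the posteriors of an image given a noisy copy $z$. Relative entropy splits exactly into a term for the noisy laws and an average over posteriors. Inequality (3) is an approximate chain rule of the same kind for $W_2^2$.

## 4. Conditions of Localization

### 4.1 Overlap and Cost

Theorem 3.2 uses overlapping charts and replaces the linear cost by the quadratic one. Neither change can be undone.

**Proposition 4.1.** *Let $d\ge2$ and $q\ge1$, and let $\nu$ have a continuous positive density on $\mathbb R^d$. For every disjoint atlas with $K\ge2$, the ratio $\mathcal L_{\rm loc}/\mathcal L_{\rm adv}$ is unbounded over balanced $\alpha\ne\nu$.*

*Proof.* See Appendix A.6. ∎

**Proposition 4.2.** *Let $q=1$ and $\nu=N(0,I_d)$. For any atlas, put $\sigma^2=\int\operatorname{tr}\operatorname{Cov}(\nu_z)\,w_\nu(dz)$. If $\mathcal L_{\rm loc}\le C\mathcal L_{\rm adv}$ for all $\alpha$, then*

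$$C\ge\frac{d-\sigma^2}{\sqrt{ed}}-1 .$$

*Proof.* See Appendix A.7. ∎

So for $q=1$, every atlas that halves the variance loses a factor of order at least $\sqrt d$. This includes averages of Gaussian atlases over scales $t\le1/2$, which are atlases indexed by $(t,z)$.

### 4.2 Curved Manifolds

On a curved manifold, without added noise, we prove a weaker statement. It still needs neither separation nor pairing.

**Proposition 4.3.** *Let $q=2$ and let $\mathcal N$ be a closed connected Riemannian manifold. Let $\nu=e^{-\Phi}\mathrm{vol}$ be smooth, with $\mathrm{Ric}+\nabla^2\Phi\ge r$ for some $r\in\mathbb R$. Take $dz=\nu(dz)$, and let $\chi_z(x)$ be the heat kernel of $\Delta-\nabla\Phi\cdot\nabla$ at time $t>0$ relative to $\nu$. Then, for every $\alpha$,*

$$\tfrac12\mathcal L_{\rm adv}\le\mathcal L_{\rm loc}+\mathcal L_{\rm wt}\le\big((1+e^{-rt})^2+e^{-4rt}\big)\mathcal L_{\rm adv}.$$

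*Proof.* See Appendix A.8. ∎

## 5. Conclusion and Further Directions

On disjoint charts, localization is governed exactly by the cycle constant. On overlapping Gaussian charts, the quadratic loss localizes for every generator, to any relative accuracy and in every dimension.

Two questions remain. We have not proved (3) for the heat kernel of a curved manifold, where Proposition 4.3 loses a constant factor. Our Gaussian atlases also have a continuum of charts, and we do not know how many a finite atlas would need for accuracy $\varepsilon$.

## Appendix A. Proofs

Optimal couplings that depend on a parameter are chosen measurably (Villani, 2009, Corollary 5.22). We write $\|\cdot\|$ for the $L^2$ norm of a random vector and $\mathrm{KL}$ for relative entropy.

### A.1 Proof of Theorem 3.1

Mixing optimal local couplings gives $\mathcal L_{\rm adv}\le\mathcal L_{\rm loc}$.

Let $\pi$ be an optimal global coupling. Since $\alpha$ is balanced, the numbers $\pi(V_i\times V_j)$ form a circulation on $\{1,\dots,K\}$. This circulation is a sum of simple directed cycles $C$, loops included, with weights $a_C>0$.

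For $C=(i_1,\dots,i_k)$, draw independent pairs $(x_j,y_{j+1})$ from $\pi$ conditioned on $V_{i_j}\times V_{i_{j+1}}$. Then $\pi=\sum_Ca_C\sum_j\operatorname{law}(x_j,y_{j+1})$. The measure $\sum_Ca_C\sum_j\operatorname{law}(x_j,y_j)$ has the same marginals and is carried by $\bigcup_iV_i\times V_i$. Its cost is at least $\mathcal L_{\rm loc}$, and by (2) it is at most $\kappa\mathcal L_{\rm adv}$.

For sharpness, take points as in (2). Let $\alpha$ put mass $1/K$ at each $x_j$, and let $\nu$ put mass $1/K$ at each $y_j$. Give both a common atom of mass $1/K$ in each remaining chart. Then $K\mathcal L_{\rm loc}$ is the sum on the left of (2), and $K\mathcal L_{\rm adv}$ is at most the sum on the right. ∎

### A.2 Lemmas for Theorem 3.2

Throughout A.2–A.5 we write

$$L=\mathcal L_{\rm adv},\qquad T=1/t,\qquad \delta=\Lambda t\le\tfrac12,\qquad c(t)=W_2^2(\alpha*\gamma_t,\nu*\gamma_t).$$

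Convolution contracts $W_2$, so $c$ is nonincreasing and $c\le L$. The functions $\mathcal L_{\rm loc}(t)$ and $\mathcal L_{\rm wt}(t)$ are lower semicontinuous, hence measurable.

We use the Talagrand and logarithmic Sobolev inequalities (Bakry et al., 2014). If $\pi=e^{-\Psi}dx$ is a probability measure with $\nabla^2\Psi\ge kI$ and $k>0$, then

$$\frac k2W_2^2(\rho,\pi)\le\mathrm{KL}(\rho\,\|\,\pi)\le\frac1{2k}\int\Big|\nabla\log\frac{d\rho}{d\pi}\Big|^2d\rho. \tag{4}$$

An *observation of $\zeta$ with precision $\tau$* is $B=\zeta+N(0,I/\tau)$, with independent noise. If $f$ is the density of $B$, differentiating under the integral gives Tweedie's formula

$$\mathbb E[\zeta\mid B]=B+\tau^{-1}\nabla\log f(B). \tag{5}$$

**Lemma A.1.** *For such an observation of $\zeta\in L^2$ and any $m\in\mathbb R^d$,*

$$W_2^2\big(\operatorname{law}B,N(m,I/\tau)\big)\le\frac2\tau\mathrm{KL}\big(\operatorname{law}B\,\|\,N(m,I/\tau)\big)\le\big\|\mathbb E[\zeta\mid B]-m\big\|^2 .$$

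*Proof.* By (5), the gradient of the log-density ratio at $B$ is $\tau(\mathbb E[\zeta\mid B]-m)$. Apply (4). ∎

Let $\nu^\tau_z(dy)\propto e^{-\tau|y-z|^2/2}\nu(dy)$, and let $b_\tau(z)$ be its mean. The local measure at scale $t$ is $\nu_z=\nu^T_z$.

**Lemma A.2.** *Let $\tau\ge2\Lambda$, and let $\rho$ be the translate of $\nu^\tau_z$ by $z'-z$. Then*

$$|b_\tau(z')-b_\tau(z)-(z'-z)|\le W_2(\rho,\nu^\tau_{z'})\le\frac{2\Lambda}\tau|z-z'|.$$

*Proof.* The first inequality compares means. Up to a constant, the log-density ratio of $\rho$ and $\nu^\tau_{z'}$ is $\Phi(y)-\Phi(y+z-z')$. Its gradient has length at most $\Lambda|z-z'|$. Apply (4) with $k=\tau-\Lambda\ge\tau/2$. ∎

In particular $W_2(\nu_z,\nu_{z'})$ lies between $(1-2\delta)|z-z'|$ and $(1+2\delta)|z-z'|$. Since $w_\alpha=\alpha*\gamma_t$ and $w_\nu=\nu*\gamma_t$,

$$|\mathcal L_{\rm wt}(t)-c(t)|\le(4\delta+4\delta^2)\,c(t)\le6\delta L. \tag{6}$$

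Fix an optimal coupling $(X,Y)$ of $\alpha$ and $\nu$. Put $v=X-Y$, so that $\|v\|^2=L$. Define

$$M(\tau)=\big\|\mathbb E[v\mid\text{observations of }X\text{ and of }v\text{, each with precision }\tau]\big\|^2,$$

and set $M(0)=|\mathbb Ev|^2$.

**Lemma A.3.** *The function $M$ is nondecreasing, with values in $[0,L]$. Let $\mathcal O$ be generated by finitely many observations of $X$, $v$ and $Y$, with independent noises and total precisions $\tau_X,\tau_v,\tau_Y$. Then*

$$\|\mathbb E[v\mid\mathcal O]\|^2\le M\big(\max(\tau_X,\tau_v)+2\tau_Y\big),$$

*with equality if $\tau_X=\tau_v$ and $\tau_Y=0$.*

*Proof.* Put $\zeta=(X,v)$ and recall that $Y=X-v$. The likelihood is proportional to $\exp(\langle\theta,\zeta\rangle-\frac12\langle\zeta,\Gamma\zeta\rangle)$, where

$$\Gamma=\begin{pmatrix}\tau_X+\tau_Y&-\tau_Y\\-\tau_Y&\tau_v+\tau_Y\end{pmatrix}\otimes I_d$$

and the sufficient statistic $\theta$ has law $N(\Gamma\zeta,\Gamma)$ given $\zeta$. So $\|\mathbb E[v\mid\mathcal O]\|^2$ depends only on $\Gamma$.

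Passing to $\Gamma'\ge\Gamma$ amounts to adding a conditionally independent Gaussian statistic with matrix $\Gamma'-\Gamma$. This cannot decrease the norm. Finally, $M(\tau)$ corresponds to $\Gamma=\tau I$, and $\Gamma\le(\max(\tau_X,\tau_v)+2\tau_Y)I$. ∎

We will also use a path $\eta_u=uY+{}$Brownian motion, $0\le u\le a$. It counts as an observation of $Y$ with precision $a$, because $\eta_a$ is sufficient.

**Lemma A.4.** $c(t)\le M(6T)$.

*Proof.* Let $A$ and $B$ be observations of $Y$ and $v$, each with precision $2T$. Then $A+B\sim\alpha*\gamma_t$. Apply Lemma A.1 conditionally on $A$, with $m=0$. It gives $B'\sim N(0,I/(2T))$, independent of $A$, with

$$\|B-B'\|^2\le\|\mathbb E[v\mid A,B]\|^2\le M(6T).$$

Since $A+B'\sim\nu*\gamma_t$, the claim follows. ∎

### A.3 From Local Couplings to a Global One

**Lemma A.5.** *For almost every $t\le1/(2\Lambda)$,*

$$L-\mathcal L_{\rm loc}(t)-c(t)\le-2t\,c'(t)+8\delta L.$$

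*Proof.* Let $(Z,Z')$ be an optimal coupling for $c(t)$. Given $(Z,Z')$, let $(X_1,Y_1)$ be an optimal coupling of $\alpha_Z$ and $\nu_Z$. Then couple $Y_2\sim\nu_{Z'}$ optimally with $Y_1+Z'-Z$.

Unconditionally, $X_1\sim\alpha$ and $Y_2\sim\nu$. By Lemma A.2,

$$\sqrt L\le\|X_1-Y_2\|\le\|(X_1-Y_1)+(Z-Z')\|+2\delta\sqrt L .$$

Rearranging and squaring gives

$$(1-4\delta)L\le\mathcal L_{\rm loc}(t)+c(t)+2\,\mathbb E\langle X_1-Y_1,Z-Z'\rangle. \tag{7}$$

Put $s_\alpha=\nabla\log(\alpha*\gamma_t)$ and $s_\nu=\nabla\log(\nu*\gamma_t)$. By (5), the conditional mean of $X_1-Y_1$ given $(Z,Z')$ is $t\,s_\alpha(Z)-t\,s_\nu(Z)$. By Lemma A.2, the map $t\,s_\nu=b_T-\mathrm{id}$ is $2\delta$-Lipschitz. The last term of (7) is therefore at most

$$2t\,\mathbb E\langle s_\alpha(Z)-s_\nu(Z'),Z-Z'\rangle+4\delta L .$$

We now use Villani (2009, Theorem 23.9). It applies to two curves of absolutely continuous measures with finite second moments that solve continuity equations with locally Lipschitz velocities $u,u'$ of finite energy. It states that $\frac d{dt}W_2^2=2\,\mathbb E\langle u(Z)-u'(Z'),Z-Z'\rangle$ for almost every $t$, where $(Z,Z')$ is the optimal coupling.

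Our two heat flows have the smooth velocities $-s_\alpha/2$ and $-s_\nu/2$. By (5), their squared $L^2$ norms are at most $d/(4t)$. So the theorem applies on compact subintervals of $(0,\infty)$, and $\mathbb E\langle s_\alpha(Z)-s_\nu(Z'),Z-Z'\rangle=-c'(t)$ almost everywhere. ∎

### A.4 From a Global Coupling to Local Ones

Define

$$\mathcal E(T)=\int_1^\infty\!\!\int_0^1\big(M(7rT)-M(sT)\big)\,ds\,\frac{dr}{2r^{3/2}}\ \ge0 .$$

**Lemma A.6.** *For every $t\le1/(2\Lambda)$,*

$$\mathcal L_{\rm loc}(t)+c(t)-L\le12\,\mathcal E(T)+155\,\delta L.$$

The proof uses the stochastic localization of Eldan (2013). Driving two localizations by one Brownian motion appears in Alberts et al. (2025) and Klartag and Lehec (2025). Charging errors to increments of a monotone quantity along Gaussian observations is in the spirit of Eldan (2020). Identity (11) is the mismatched estimation formula of Verdú (2010); see also Lehec (2013).

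*Proof.* **Step 1: observations.** Fix $n\ge1$ and let $h=T/n$. For $k=1,\dots,n$ take the following observations, with independent noises:

- $A_k$, of $Y$, with precision $2h$;
- $B_k$, of $v$, with precision $2h$;
- $C_k$, of $v$, with precision $h$.

Let $\eta_u$, $u\ge0$, be $uY$ plus an independent standard Brownian motion. Call the joint law $P$. Expectations and norms refer to $P$.

The sum $Z_k=A_k+B_k$ observes $X$ with precision $h$, so $Z=\frac1n\sum_kZ_k$ observes $X$ with precision $T$. Set

$$\mathcal F_k=\sigma(Z_j,C_j:j\le k),\qquad \mathcal G_u=\mathcal F_n\vee\sigma(\eta_s:s\le u),$$

$$m_k=\mathbb E[v\mid\mathcal F_k],\qquad \bar m=\frac1n\sum_{k=0}^{n-1}m_k,\qquad \bar M=\frac1n\sum_{k=0}^{n-1}M(kh).$$

Also set

$$g(u)=M(7(T+u))-\bar M,\qquad \mathcal E_n=\frac{\sqrt T}2\int_0^\infty\frac{g(u)\,du}{(T+u)^{3/2}} .$$

The number $\mathcal E_n$ is an average of the nondecreasing function $g$, so $0\le g(0)\le\mathcal E_n\le L$. Since $\bar M$ is a Riemann sum of a monotone function, $\mathcal E_n\to\mathcal E(T)$ as $n\to\infty$.

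Lemma A.3 gives $\|m_k\|^2=M(kh)$. Convexity of $\|\cdot\|^2$ and orthogonality of conditional expectations then give

$$\|v-\bar m\|^2\le L-\bar M,\qquad \|\mathbb E[v\mid\mathcal G_u]-\bar m\|^2\le M(T+2u)-\bar M\le g(u). \tag{8}$$

**Step 2: a reference model.** Regard $m_k$ as a fixed Borel function of $(Z_j,C_j)_{j\le k}$. Define a second law $Q$ as follows. Generate $Y$, the $A_k$ and $\eta$ as before. Then generate $B_k$ and $C_k$ successively, with the same noise variances but centred at $m_{k-1}$ instead of $v$. Keep $Z_k=A_k+B_k$.

Under $Q$, given $Y$ and $\mathcal F_{k-1}$, the variables $Z_k$ and $C_k$ are independent, with laws $N(Y+m_{k-1},I/h)$ and $N(m_{k-1},I/h)$. Bayes' formula gives

$$Q(Y\in\cdot\mid\mathcal G_u)=\nu^{T+u}_{\xi_u},\qquad \xi_u=\frac{T(Z-\bar m)+\eta_u}{T+u}. \tag{9}$$

Fix $a>0$. Let $\mathcal H_k$ be generated by $\eta_{[0,a]}$, by all of $A_1,\dots,A_n$, and by $(B_j,C_j)_{j\le k}$. Then $\mathcal F_k\subset\mathcal H_k$ and $\mathcal G_a\subset\mathcal H_n$. Moreover $P=Q$ on $\mathcal H_0$.

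Condition on $\mathcal H_{k-1}$. Under $P$, the variable $(2B_k+C_k)/3$ observes $v$ with precision $3h$. Under $Q$ it has law $N(m_{k-1},I/(3h))$. The difference $B_k-C_k$ is independent noise with the same law in both models. The chain rule for relative entropy and Lemma A.1 give

$$2\,\mathrm{KL}(P|_{\mathcal H_n}\,\|\,Q|_{\mathcal H_n})\le3h\sum_{k=1}^n\|\mathbb E[v\mid\mathcal H_k]-m_{k-1}\|^2 .$$

By orthogonality, the $k$-th summand equals $\|\mathbb E[v\mid\mathcal H_k]\|^2-M((k-1)h)$. The field $\mathcal H_k$ has $\tau_X=0$, $\tau_v\le3T$ and $\tau_Y=2T+a$. Lemma A.3 therefore gives $\|\mathbb E[v\mid\mathcal H_k]\|^2\le M(7(T+a))$. Restricting to $\mathcal G_a$, we obtain

$$2\,\mathrm{KL}(P|_{\mathcal G_a}\,\|\,Q|_{\mathcal G_a})\le3T\,g(a). \tag{10}$$

**Step 3: the drift error.** Put

$$y_u=\mathbb E[Y\mid\mathcal G_u],\qquad e_u=y_u-b_{T+u}(\xi_u),\qquad \beta_u=\eta_u-\int_0^uy_s\,ds .$$

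We use two standard facts of filtering (Liptser and Shiryaev, 2001, Chapter 7). First, the innovation $\beta$ is a $(\mathcal G_u)$-Brownian motion, so it is independent of $\mathcal F_n$. Second, given $\mathcal F_n$, the law of $\eta_{[0,a]}$ has density $\exp(\int_0^a y_u\cdot d\eta_u-\frac12\int_0^a|y_u|^2du)$ with respect to Wiener measure.

By (9), the same density formula holds under $Q$ with $b_{T+u}(\xi_u)$ in place of $y_u$. The logarithm of the ratio of the two densities is

$$\int_0^ae_u\cdot d\beta_u+\frac12\int_0^a|e_u|^2du .$$

The maps $b_{T+u}$ are $2$-Lipschitz and $b_{T+u}(0)$ is continuous in $u$. Hence $\int_0^a\|e_u\|^2du<\infty$, and the stochastic integral has mean zero. It follows that

$$\int_0^a\|e_u\|^2du=2\,\mathbb E\,\mathrm{KL}\big(P(\eta_{[0,a]}\in\cdot\mid\mathcal F_n)\,\big\|\,Q(\eta_{[0,a]}\in\cdot\mid\mathcal F_n)\big). \tag{11}$$

By the chain rule and (10), the right side is at most $3Tg(a)$. Integrating against $\frac12(T+a)^{-3/2}da$ gives

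$$\int_0^\infty\frac{\|e_u\|^2}{(T+u)^{1/2}}\,du\le3\sqrt T\,\mathcal E_n. \tag{12}$$

Define

$$S=\int_0^\infty\frac{e_u}{T+u}\,du,\qquad S^*=\int_0^\infty\frac{|e_u|}{T+u}\,du.$$

Since $\int_0^\infty(T+u)^{-3/2}du=2/\sqrt T$, the Cauchy–Schwarz inequality and (12) give $\|S\|^2\le\|S^*\|^2\le6\mathcal E_n$.

Both $e_u$ and $\bar m$ are $\mathcal G_u$-measurable. So $v$ may be replaced by $\mathbb E[v\mid\mathcal G_u]$ in $\mathbb E\langle v-\bar m,e_u\rangle$. By (8) and (12),

$$|\mathbb E\langle v-\bar m,S\rangle|\le\int_0^\infty\frac{\sqrt{g(u)}\,\|e_u\|}{T+u}\,du\le\Big(\frac{2\mathcal E_n}{\sqrt T}\Big)^{1/2}\big(3\sqrt T\,\mathcal E_n\big)^{1/2}=\sqrt6\,\mathcal E_n .$$

Since $6+2\sqrt6<11$, we conclude that

$$\|v-\bar m+S\|^2\le L-\bar M+11\,\mathcal E_n. \tag{13}$$

**Step 4: the local coupling.** The process $\xi$ of (9) tends to $Y$ almost surely. It satisfies

$$d\big((T+u)\xi_u\big)=\big(b_{T+u}(\xi_u)+e_u\big)du+d\beta_u,\qquad \xi_0=Z-\bar m .$$

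Let $\xi'$ be the strong solution of

$$d\big((T+u)\xi'_u\big)=b_{T+u}(\xi'_u)\,du+d\beta_u,\qquad \xi'_0=Z .$$

It exists and is unique in law, because the drift is Lipschitz.

To identify its limit, condition on $\mathcal F_n$. Take $Y^\circ\sim\nu^T_Z$, and let $\eta^\circ_u$ be $uY^\circ$ plus an independent Brownian motion. The process $(TZ+\eta_u^\circ)/(T+u)$ solves the same equation, driven by its own innovation, and it tends to $Y^\circ$. By uniqueness in law, $\xi'_u$ converges almost surely to some $Y'$ whose law given $\mathcal F_n$ is $\nu_Z$.

Thus, given $Z$, the variables $X$ and $Y'$ have laws $\alpha_Z$ and $\nu_Z$. Since $Z\sim w_\alpha$,

$$\mathcal L_{\rm loc}(t)\le\|X-Y'\|^2. \tag{14}$$

The difference $\Delta_u=\xi'_u-\xi_u$ has no Brownian part. It satisfies $\Delta_0=\bar m$ and

$$(T+u)\dot\Delta_u=\rho_u-e_u,\qquad \rho_u=b_{T+u}(\xi'_u)-b_{T+u}(\xi_u)-\Delta_u .$$

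By Lemma A.2, $|\rho_u|\le2\Lambda|\Delta_u|/(T+u)$. Put $R=\int_0^\infty\rho_u\,du/(T+u)$. Since $\int_0^\infty2\Lambda(T+u)^{-2}du=2\delta\le1$, Grönwall's inequality shows that this integral converges and that

$$|R|\le(e^{2\delta}-1)(|\bar m|+S^*)\le2(e-1)\,\delta\,(|\bar m|+S^*).$$

We have $\|\bar m\|\le\sqrt L$ and $\|S^*\|\le\sqrt{6L}$, so $\|R\|\le12\delta\sqrt L$.

Integrating the equation for $\Delta$ gives $Y'-Y=\bar m+R-S$. Equivalently,

$$X-Y'=(v-\bar m+S)-R .$$

Also $\|v-\bar m+S\|\le(1+\sqrt6)\sqrt L$. By (13) and (14),

$$\mathcal L_{\rm loc}(t)\le L-\bar M+11\mathcal E_n+\big(24(1+\sqrt6)\delta+144\delta^2\big)L\le L-\bar M+11\mathcal E_n+155\delta L .$$

Lemma A.4 gives $c(t)\le\bar M+g(0)\le\bar M+\mathcal E_n$. Add the two bounds and let $n\to\infty$. ∎

### A.5 Proof of Theorem 3.2

Combine (6) with Lemmas A.5 and A.6, noting that $\mathcal E\ge0$ and $c'\le0$. For almost every $t\le1/(2\Lambda)$,

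$$|\mathcal L_{\rm loc}(t)+\mathcal L_{\rm wt}(t)-L|\le12\,\mathcal E(1/t)-2t\,c'(t)+161\,\Lambda t\,L. \tag{15}$$

The function $M$ is nondecreasing with values in $[0,L]$. Applying Tonelli's theorem to its Stieltjes measure gives

$$\int_0^\infty\big(M(aT)-M(bT)\big)\frac{dT}T\le L\log\frac ab\qquad(a\ge b>0).$$

Consequently,

$$\int_0^\infty\mathcal E(T)\frac{dT}T\le L\int_1^\infty\!\!\int_0^1\log\frac{7r}s\,ds\,\frac{dr}{2r^{3/2}}=(3+\log7)\,L .$$

Also $\int_0^\infty(-c'(t))\,dt\le L$. Integrating (15) against $dt/t$ over $(0,1/(2\Lambda)]$ bounds the left side of (3) by

$$\big(12(3+\log7)+2+\tfrac{161}2\big)L\le150\,L .\qquad∎$$

### A.6 Proof of Proposition 4.1

Call a point *mixed* if each of its neighbourhoods meets at least two charts in positive measure. There are infinitely many mixed points. Otherwise their complement would be connected, since $d\ge2$. The chart index would be locally almost everywhere constant on it, and one chart would have full measure.

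Choose $K^2$ disjoint closed balls centred at mixed points. In each ball $B$ there is a vector $a$ such that, for a set of $x$ of positive volume, $x$ and $x+a$ lie in $B$ and in different charts. Cut the segment from $x$ to $x+a$ into $n$ equal steps. The chart changes in at least one step. A union bound gives $i\ne j$ such that

$$\operatorname{vol}\{x\in B\cap V_i:\ x+a/n\in B\cap V_j\}\ge c_1/n,$$

with $c_1>0$ independent of $n$.

For each $n$, two of the balls, $B$ and $B'$, have the same unordered pair $\{i,j\}$. The density of $\nu$ is bounded below on the balls. So we can move mass $c_2/n$ from $V_i$ to $V_j$ inside $B$, and the same mass from $V_j$ to $V_i$ inside $B'$, each by a distance $O(1/n)$.

The resulting $\alpha$ is balanced, and $\mathcal L_{\rm adv}=O(n^{-1-q})$. Test $\alpha_j-\nu_j$ against a Lipschitz function equal to $1$ on $B$ and $0$ on $B'$. This gives $W_q(\alpha_j,\nu_j)\ge W_1(\alpha_j,\nu_j)\ge c_3/n$. Hence $\mathcal L_{\rm loc}/\mathcal L_{\rm adv}\ge c_4n$. ∎

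### A.7 Proof of Proposition 4.2

Let $b_z$ be the mean of $\nu_z$, and let $r_z(x)=\int|x-y|\,d\nu_z(y)\ge|x-b_z|$. Taking $\alpha=\delta_x$ shows that $\int\chi_z(x)r_z(x)\,dz<\infty$ for every $x$.

Let $(f_z)$ be a measurable family of $1$-Lipschitz functions with $\int f_z\,d\nu_z=0$. Then $|f_z|\le r_z$. So $F(x)=\int\chi_z(x)f_z(x)\,dz$ is defined everywhere, and $\int F\,d\nu=0$.

For a Borel set $B$, take $\alpha=\nu-\nu|_B+\nu(B)\delta_x$. Then

$$\int_B(F(x)-F(y))\,d\nu(y)=\int F\,d\alpha\le\mathcal L_{\rm loc}\le C\int_B|x-y|\,d\nu(y).$$

The same holds for $-F$. Hence $|F(x)-F(y)|\le C|x-y|$ for every $x$ and almost every $y$. Applying this at two points $x,x'$ and letting $y\to x$ shows that $F$ is $C$-Lipschitz.

Fix $x$ and $y$, and choose $f_z=\operatorname{sign}(\chi_z(x)-\chi_z(y))\,(r_z(x)-|\cdot-x|)$. The Lipschitz bound gives

$$\int|x-b_z|\,|\chi_z(x)-\chi_z(y)|\,dz\le(C+1)|x-y|. \tag{16}$$

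Let $(Y,Z)$ have law $\chi_z(y)\,\nu(dy)\,dz$, and put $U=Y-b_Z$. Let $g\sim N(0,I)$ be independent, and set $\psi_g(u)=|u|\sin\langle g,u/|u|\rangle$, with $\psi_g(0)=0$. Since $|\psi_g(u)|\le|u|$, inequality (16) with $y=x+hg$ gives, for $h>0$,

$$\begin{aligned}(C+1)h\sqrt d&\ge\mathbb E\iint\psi_g(x-b_z)\big(\chi_z(x)-\chi_z(x+hg)\big)\,dz\,d\nu(x)\\&=\mathbb E\Big[\psi_g(U)-\psi_g(U-hg)\,e^{h\langle g,Y\rangle-h^2|g|^2/2}\Big].\end{aligned}$$

Divide by $h$ and let $h\downarrow0$. Dominated convergence applies because $\psi_g$ is $(1+|g|)$-Lipschitz, $U\in L^2$, and $\mathbb Ee^{|g||Y|/2}<\infty$. Since $U\ne0$ almost surely, we get

$$(C+1)\sqrt d\ge\mathbb E\big[\langle g,\nabla\psi_g(U)\rangle-\psi_g(U)\langle g,Y\rangle\big].$$

For $u\ne0$ and $g_1=\langle g,u/|u|\rangle$,

$$\langle g,\nabla\psi_g(u)\rangle=g_1\sin g_1+(|g|^2-g_1^2)\cos g_1 .$$

Its mean is $d/\sqrt e$. Also $\mathbb E[\psi_g(u)\,g]=u/\sqrt e$ and $\mathbb E\langle U,Y\rangle=\sigma^2$. Therefore $(C+1)\sqrt d\ge(d-\sigma^2)/\sqrt e$. ∎

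### A.8 Proof of Proposition 4.3

Let $P_t(x,\cdot)$ be the transition kernel. By symmetry of the heat kernel, $\nu_z=P_t(z,\cdot)$ and $w_\nu=\nu$. Put $a=2(1-e^{-2rt})/r$, or $a=4t$ if $r=0$. The curvature bound gives three standard inequalities (Bakry et al., 2014, Sections 5.5, 5.6, 9.6 and 9.7):

$$W_2^2(\rho,\nu_z)\le a\,\mathrm{KL}(\rho\,\|\,\nu_z),\qquad \mathrm{KL}(\nu_x\,\|\,\nu_y)\le\frac{e^{-2rt}}a\,d_{\mathcal N}(x,y)^2,\qquad W_2(\nu_x,\nu_y)\le e^{-rt}d_{\mathcal N}(x,y).$$

As in Peyre (2018), we first follow the global coupling and then correct the local densities. Let $(X,Y)$ be an optimal coupling of $\alpha$ and $\nu$. Given $(X,Y)$, draw $Z\sim P_t(X,\cdot)$. Let $\rho_Z$ be the law of $Y$ given $Z$. Then $\mathbb E\,W_2^2(\alpha_Z,\rho_Z)\le\mathcal L_{\rm adv}$.

The chain rule and convexity of relative entropy give

$$\mathbb E\,\mathrm{KL}(\rho_Z\,\|\,\nu_Z)\le\mathrm{KL}\big(\operatorname{law}(Y,Z)\,\|\,\nu(dy)P_t(y,dz)\big)\le\mathbb E\,\mathrm{KL}(\nu_X\,\|\,\nu_Y)\le\frac{e^{-2rt}}a\mathcal L_{\rm adv}.$$

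By the first standard inequality and the triangle inequality, $\mathcal L_{\rm loc}\le(1+e^{-rt})^2\mathcal L_{\rm adv}$. Applying the third twice gives

$$\mathcal L_{\rm wt}\le e^{-2rt}W_2^2(w_\alpha,w_\nu)\le e^{-4rt}\mathcal L_{\rm adv}.$$

For the lower bound, put $\bar\alpha=\int\nu_z\,w_\alpha(dz)$. Mixing couplings gives $W_2^2(\alpha,\bar\alpha)\le\mathcal L_{\rm loc}$ and $W_2^2(\bar\alpha,\nu)\le\mathcal L_{\rm wt}$. Hence $\mathcal L_{\rm adv}\le2(\mathcal L_{\rm loc}+\mathcal L_{\rm wt})$. ∎
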